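# Exceptional Families, Garcia's Classes and the Solution Sets of Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the matrices $M$ for which the mapping $Mx+q$ has an exceptional family of elements on $\mathbf R^n_+$ exactly when the complementarity problem is infeasible. By varying the inner product we characterize, for $d>0$, Garcia's class $L^*(d)$ and an enlargement of his class $L(d)$. This answers a question of Isac, Bulavski and Kalashnikov. For a $P_0$-matrix, exceptional families certify infeasibility if and only if it is a $Q_0$-matrix. We deduce that, for matrices in $P_0\cap Q_0$, Tikhonov regularization converges whenever a solution exists and every nonempty solution set is contractible. The connectedness of these sets was conjectured by Jones and Gowda. We also determine the $P_0$-matrices for which exceptional families with an arbitrary nonnegative centre certify unsolvability. They include all column sufficient matrices.

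**Key words:** Exceptional family of elements, linear complementarity problem, matrix classes, Tikhonov regularization, connected solution sets

## 1. Introduction

A theorem of the alternative is most useful when its two cases exclude each other, as they do in Farkas' lemma. The second case is then a proof that the first is impossible.

Isac, Bulavski and Kalashnikov [11] showed that a continuous complementarity problem on $\mathbf R^n_+$ has a solution or an *exceptional family of elements* (see also Smith [16]). Here both cases may occur together. They are known to exclude each other for pseudomonotone mappings [19] and for $P_*$-mappings [21].

For linear problems there is an older theory, based on Lemke's algorithm. Eaves [5] and Garcia [9] found large classes of matrices for which this algorithm produces either a solution or a proof of infeasibility. The second open problem of [11] asks how Garcia's classes are related to the affine mappings without exceptional families.

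We solve this problem for positive covering vectors $d$. Theorem 8 gives, for an arbitrary matrix, a necessary and sufficient condition for exceptional families to certify infeasibility. Theorem 11 shows that Garcia's theory is the theory of exceptional families for inner products close to the degenerate form $dd^T$. For the standard inner product, Garcia's condition $M\in L^*(d)$ is neither necessary nor sufficient for the absence of exceptional families.

Our strongest results concern $P_0$-matrices. If such a matrix is in $Q_0$, that is, if all its feasible problems are solvable, then no feasible problem has an exceptional family (Theorem 12). Thus, among $P_0$-matrices, the method of [11] proves every true statement of the form "feasibility implies solvability". Theorem 13 is a companion result which covers the column sufficient matrices, whose feasible problems need not be solvable.

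These theorems have two consequences. First, for matrices in $P_0\cap Q_0$ and for column sufficient matrices, Tikhonov regularization converges whenever a solution exists (Theorem 14). The earlier results known to us require a bounded solution set [7] or a $P_*$-matrix [21], that is, a matrix which is both row and column sufficient [17].

Second, every nonempty solution set of a matrix in $P_0\cap Q_0$ is contractible (Theorem 15). Jones and Gowda [12] conjectured that these sets are connected. This was proved in [14] for nonnegative matrices and for $n\le3$, and we know of no earlier proof in general.

We consider only affine mappings and the cone $\mathbf R^n_+$.

## 2. Preliminaries

Throughout, $M$ is a real $n\times n$ matrix. We write $x\perp w$ if $x\ge0$, $w\ge0$ and $x^Tw=0$. For $\alpha\subseteq\{1,\dots,n\}$ we denote by $\bar\alpha$ its complement, by $e^\alpha$ its indicator vector and by $M_{\alpha\alpha}$ the corresponding principal submatrix. Vectors of $\mathbf R^\alpha$ are extended by zero to vectors of $\mathbf R^n$.

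The linear complementarity problem is

$$LCP(q,M):\quad\text{find } x \text{ such that } x\perp Mx+q.$$

Its solution set is denoted by $S(q)$, and its feasible set is $F(q)=\{x\ge0\mid Mx+q\ge0\}$. We call $q$ *feasible* if $F(q)\neq\emptyset$, and *strictly feasible* if $Mx+q>0$ for some $x\ge0$. The strictly feasible vectors form an open set.

We say that $M\in Q_0$ if $S(q)\ne\emptyset$ for every feasible $q$, and that $M\in P_0$ if all principal minors of $M$ are nonnegative. The matrix $M$ is *column sufficient* if $z_i(Mz)_i\le0$ for all $i$ implies $z_i(Mz)_i=0$ for all $i$. Column sufficient matrices belong to $P_0$, and their principal submatrices are column sufficient [3].

We use two classical results.

THEOREM 1 ([Farkas], [3]). *Let $Y=\{v\ge0\mid M^Tv\le0\}$. A vector $q$ is feasible if and only if $v^Tq\ge0$ for all $v\in Y$. It is strictly feasible if and only if $v^Tq>0$ for all $v\in Y\setminus\{0\}$.*

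THEOREM 2 ([3]). *Let $M\in P_0$.*

*(i) For every $z\ne0$ there is an index $i$ with $z_i\neq0$ and $z_i(Mz)_i\ge0$.*

*(ii) For every $\mu>0$, $M+\mu I$ is a $P$-matrix, that is, its principal minors are positive. The problem $LCP(q,M+\mu I)$ has a unique solution, which depends continuously on $q$.*

We recall Garcia's classes [9]. For $d\ge 0$, the class $E^*(d)$ consists of the matrices with $S(d)=\{0\}$. The class $E(0)$ consists of the matrices such that for every nonzero $u\in S(0)$ there is $v\ne0$ with

$$0\le v\le u,\qquad 0\le -M^Tv\le Mu. \tag{1}$$

For $d>0$,

$$L(d)=E^*(d)\cap E(0),\qquad L^*(d)=E^*(d)\cap E^*(0).$$

With each index set $\alpha$ we associate two cones:

$$U_\alpha=\{u\ge0\mid Mu\ge0,\ u_{\bar\alpha}=0,\ (Mu)_\alpha=0\},$$
$$V_\alpha=\{v\ge0\mid M^Tv\le0,\ v_{\bar\alpha}=0,\ (M^Tv)_\alpha=0\}.$$

The union of the cones $U_\alpha$ is $S(0)$. We consider the condition

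$$\text{for every }\alpha,\quad U_\alpha\ne\{0\}\ \text{ implies }\ V_\alpha\ne\{0\}. \tag{D}$$

By the next lemma, (D) says that the strongly degenerate complementary cones lie in the boundary of the cone of feasible vectors. A boundary condition of this kind goes back to Doverspike [4].

For $d>0$, let $\mathcal D(d)$ be the class of matrices in $E^*(d)$ which satisfy (D). If $u\in U_\alpha$, then (1) gives $v\in V_\alpha$. Hence

$$L^*(d)\subseteq L(d)\subseteq\mathcal D(d).$$

The matrix $\begin{pmatrix}0&-1\\0&0\end{pmatrix}$ belongs to $\mathcal D(d)\setminus L(d)$.

LEMMA 3. *Let $x,w\ge0$ have supports $\alpha$ and $\bar\alpha$ respectively. Then $w-Mx$ is strictly feasible if and only if $V_\alpha=\{0\}$.*

*Proof.* For $v\in Y$ we have $v^T(w-Mx)=v^Tw-(M^Tv)^Tx\ge0$, with equality exactly when $v\in V_\alpha$. Apply Theorem 1. ■

We call $\alpha$ a *minimal violation* if it is minimal, under inclusion, among the sets with $U_\alpha\ne\{0\}$ and $V_\alpha=\{0\}$. Our proofs that (D) is necessary rest on the following comparison property.

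LEMMA 4. *Let $\alpha$ be a minimal violation and let $0\neq u\in U_\alpha$. If $z_{\bar\alpha}\ge0$ and $(Mz)_\alpha\ge0$, then $z_i\le0$ for every $i\in\alpha$ with $u_i=0$.*

*Proof.* For such an index $i$ we have $u\in U_{\alpha\setminus\{i\}}$. By minimality there is a nonzero $v\in V_{\alpha\setminus\{i\}}$. Since $v\notin V_\alpha$, we have $(M^Tv)_i<0$. The conclusion follows from

$$0\le v^TMz=(M^Tv)_iz_i+\sum_{j\in\bar\alpha}(M^Tv)_jz_j\le (M^Tv)_iz_i. \qquad ■$$

## 3. Exceptional Families

In this section $B$ is a symmetric positive definite matrix. We call $B$ *admissible* if, in addition, its entries are nonnegative.

DEFINITION 1. Let $b\ge0$. A point $x$ is a *regularized solution* for $q$, with centre $b$ and parameter $\mu>0$, if

$$x\perp w,\qquad\text{where } w=Mx+q+\mu B(x-b). \tag{2}$$

We call $w$ its *slack*. A *$B$-exceptional family* for $q$ with centre $b$ is an unbounded set of regularized solutions, whose parameters may vary. When the centre is not mentioned it is $0$. When we speak simply of an exceptional family, $B=I$.

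For $B=I$ and $b=0$ this is Definition 1 of [11]. If $\mathbf R^n$ carries the inner product $x^TBy$, the same complementarity problem is represented by the mapping $B^{-1}(Mx+q)$, and (2) describes the exceptional families of that mapping. For arbitrary centres, compare [19].

THEOREM 5 ([11], [16]). *If $S(q)=\emptyset$, then $q$ has a $B$-exceptional family with centre $b$, for every $B$ and every $b\geq 0$.*

*Proof.* We recall the argument. Let $r>0$. By the Hartman–Stampacchia theorem, some point $x$ of the set $\{y\ge0\mid (y-b)^TB(y-b)\le r^2\}$ minimizes $y\mapsto(Mx+q)^Ty$ on this set. The Karush–Kuhn–Tucker conditions give (2) with $\mu\ge0$. Since $S(q)=\emptyset$, we have $\mu>0$, and so $(x-b)^TB(x-b)=r^2$. ■

We also need the condition

$$u\perp (M+\mu B)u\ \text{ and }\ \mu>0\quad\text{imply}\quad u=0. \tag{$N_B$}$$

For $B=I$ it says that $M$ has no negative Pareto eigenvalue in the sense of [15]. Every $P_0$-matrix satisfies $(N_I)$, by Theorem 2. If $u\neq 0$ violates $(N_B)$, its positive multiples form a $B$-exceptional family for the feasible vector $q=0$.

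LEMMA 6. *Assume $(N_B)$. Let $x^k\ne0$ satisfy (2) with data $q^k,b^k,\mu_k$, and suppose that $(\|q^k\|+\|b^k\|)/\|x^k\|\to0$. Then, along a subsequence, the points $x^k$ have a common support $\sigma$, $\mu_k\to0$, and $x^k/\|x^k\|\to u$. Moreover, $u\in U_\alpha$ whenever $\operatorname{supp}u\subseteq\alpha\subseteq\sigma$.*

*Proof.* We may assume that the support is constant and that $x^k/\|x^k\|\to u$. Dividing $(x^k)^Tw^k=0$ by $\|x^k\|^2$ shows that $\mu_k$ tends to the finite number $\mu=-u^TMu/u^TBu$. Hence $w^k/\|x^k\|\to(M+\mu B)u$ and $u\perp(M+\mu B)u$. By $(N_B)$, $\mu=0$. Since $w^k_\sigma=0$, we obtain $(Mu)_\sigma=0$. ■

We begin with the simplest case. The sufficiency part is essentially the exceptional regularity criterion of Zhao and Isac [20].

PROPOSITION 7. *No vector $q$ has a $B$-exceptional family if and only if $(N_B)$ holds and $S(0)=\{0\}$.*

*Proof.* Sufficiency follows from Lemma 6, and we have seen that $(N_B)$ is necessary. If $0\ne u\in S(0)$, the points $u/\mu$ form a $B$-exceptional family for $q=-Bu$. ■

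DEFINITION 2. The matrix $M$ has the *Farkas property* for $B$ if no feasible $q$ has a $B$-exceptional family.

By Theorem 5, this means that $B$-exceptional families exist exactly for the infeasible vectors $q$. It implies that $M\in Q_0$ and that the existence of such a family can be tested by linear programming.

To characterize this property, fix a nonempty set $\alpha$ and put $T=B_{\alpha\alpha}^{-1}M_{\alpha\alpha}$. Then $\mathbf R^\alpha=\ker T^n\oplus\operatorname{ran}T^n$, and $T$ is invertible on the second summand. Thus every vector of $\mathbf R^\alpha$ has the form $g+Ty$ with $g\in\ker T^n$ and $y\in\operatorname{ran}T^n$. Define

$$P(t)=y+\sum_{j=1}^n t^j(-T)^{j-1}g .$$

As $\mu\downarrow0$ we have

$$x(\mu):=(T+\mu I)^{-1}(g+Ty)=P(1/\mu)+O(\mu). \tag{3}$$

In particular, $x(\mu)$ is unbounded as $\mu\downarrow 0$ if and only if $g\ne0$.

DEFINITION 3. The set $\alpha$ is *critical* for $B$ if $g\ne0$ and $y$ can be chosen so that, as $t\to+\infty$, $P(t)$ is eventually positive on $\alpha$ and $(M+t^{-1}B)P(t)$ is bounded below.

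These are sign conditions on leading coefficients, so they amount to finitely many alternative linear systems in $(g,y)$.

THEOREM 8. *Let $B$ be admissible. Then $M$ has the Farkas property for $B$ if and only if $(N_B)$ holds and $V_\alpha\ne\{0\}$ for every critical set $\alpha$.*

*Proof.* We first record an identity. Suppose that $x(\mu)$, $0<\mu\le\nu$, are regularized solutions for $q$, with support $\alpha$ and slacks $w(\mu)$. Put

$$p=w(\nu)-Mx(\nu)=q+\nu Bx(\nu).$$

For $\varepsilon>0$ and $\mu<\nu$, let $\theta=\mu/(\nu-\mu)$ and

$$X(\mu)=(\varepsilon-\theta)x(\mu)+(1+\theta)x(\nu).$$

Since $(1+\theta)(\nu-\mu)=\nu$, we obtain

$$(M+\mu B)X(\mu)+p+\varepsilon q=(\varepsilon-\theta)w(\mu)+(1+\theta)w(\nu). \tag{4}$$

Hence, for small $\mu$, the point $X(\mu)$ is a regularized solution for $p+\varepsilon q$, with support $\alpha$, and $X(\mu)\ge x(\nu)$. As $\mu\downarrow0$, it is unbounded if $x(\mu)$ is.

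*Necessity.* We know that $(N_B)$ is necessary. Suppose that $\alpha$ is critical and $V_\alpha=\{0\}$. Take $g,y$ as in Definition 3, define $x(\mu)$ by (3), and put $q_\alpha=-B_{\alpha\alpha}(g+Ty)$. Then $w(\mu)=(M+\mu B)x(\mu)+q$ vanishes on $\alpha$.

An eventually positive polynomial is eventually bounded away from zero, so $x(\mu)$ is positive on $\alpha$ for small $\mu$. If $q_{\bar\alpha}$ is chosen large enough, $w(\mu)$ is positive on $\bar\alpha$ for all small $\mu$. By Lemma 3, $p$ is strictly feasible, and therefore so is $p+\varepsilon q$ for small $\varepsilon$. By (4), this vector has a $B$-exceptional family.

*Sufficiency.* Suppose that a feasible $q$ has a $B$-exceptional family. By Lemma 6 it contains an unbounded sequence $x^k$ with a common support $\alpha$ and with $\mu_k\to0$. Write $-B_{\alpha\alpha}^{-1}q_\alpha=g+Ty$. Then $x^k=x(\mu_k)$ for large $k$. The components of $x(\mu)$ and of its slack are rational functions, so their signs are constant on some interval $(0,\nu]$. Thus $x(\mu)$ is a regularized solution with support $\alpha$ throughout this interval.

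Apply (4) with $\varepsilon=1$. The family $X(\mu)$ again has the form (3), for another pair $(g,y)$. It is unbounded, it is bounded away from zero on $\alpha$, and $(M+\mu B)X(\mu)\ge-p-q$. Hence $\alpha$ is critical, and there is a nonzero $v\in V_\alpha$. Now

$$0=v^Tw(\nu)=v^Tq+\nu\,v^TBx(\nu).$$

The last term is positive, because $B$ is admissible and $x(\nu)$ is positive on the support of $v$. So $v^Tq<0$, which contradicts Theorem 1. ■

The final pairing with $v$ is the device used for the rays of Lemke's algorithm in [5] and [9]. For almost every admissible inner product the criterion takes a simpler form.

THEOREM 9. *Let $B$ be admissible. If $(N_B)$ and (D) hold, then $M$ has the Farkas property for $B$. Conversely, for every $M$ there is a nonzero polynomial $\pi$ on the space of symmetric matrices such that, when $\pi(B)\neq0$, the Farkas property for $B$ implies $(N_B)$ and (D).*

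*Proof.* Let $\alpha$ be critical, let $m\ge1$ be the degree of $P$, and let $u$ be its leading coefficient. Then $u\ge0$ and $Tu=0$. Also $Mu\ge0$, since $Mu$ is the coefficient of $t^m$ in $(M+t^{-1}B)P(t)$. So $0\ne u\in U_\alpha$, and the first assertion follows from Theorem 8.

If (D) holds, take $\pi=1$. Otherwise let $\alpha$ be a minimal violation and $0\ne u\in U_\alpha$. Let the columns of $R$ and $W$ be orthonormal bases of $\ker M_{\alpha\alpha}$ and $\ker M_{\alpha\alpha}^T$ respectively. By the singular value decomposition we may assume that $\Sigma=W^TR$ is diagonal and nonnegative. Put

$$\pi(B)=\det(W^TB_{\alpha\alpha}R).$$

This polynomial is not zero, since $B_{\alpha\alpha}=(W+R)(W+R)^T$ gives the value $\det(I+\Sigma)^2$.

Suppose that $\pi(B)\ne0$. Then $\ker T\cap\operatorname{ran}T=\{0\}$, so $\ker T^n=\ker M_{\alpha\alpha}$. Write $e^\alpha=z+y$ with $z\in\ker M_{\alpha\alpha}$ and $y\in\operatorname{ran}T^n$. Lemma 4, applied to $z$ and to $-z$, shows that $y_i=1$ for every $i\in\alpha$ with $u_i=0$.

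Take $g=u$. Then $P(t)=y+tu$ is eventually positive on $\alpha$, and $(M+t^{-1}B)P(t)=tMu+O(1)$ is bounded below. Thus $\alpha$ is critical and $V_\alpha=\{0\}$. By Theorem 8 the Farkas property fails. ■

REMARK. The restriction $\pi(B)\neq 0$ cannot be omitted. Let

$$M=\begin{pmatrix}0&-1&0&0\\0&0&0&1\\0&-1&-1&2\\1&0&-2&1\end{pmatrix}.$$

Condition (D) fails for $\alpha=\{1,2\}$, but $M$ has the Farkas property for $I$.

Indeed, if $C$ is the lower right $2\times2$ block, then $z\perp(C+\mu I)z$ with $\mu\ge0$ forces $z=0$. If $u\perp(M+\mu I)u$ with $\mu>0$, the second row gives $u_2=0$ and the first gives $u_1=0$. Thus $(N_I)$ holds.

Suppose that a feasible $q$ has an exceptional family, and take $x=x^k$, $\mu=\mu_k$ and $u$ from Lemma 6. Feasibility gives $q_1\ge0$. From $Mu\ge0$ we get $u_2=0$, and the property of $C$ gives $u_1>0$. Hence, for large $k$, $x_2=q_1+\mu x_1>0$ and $\mu x_2+x_4=-q_2$. It follows that $u_4=0$, and then the third row gives $u_3=0$. So $(Mu)_4>0$ and eventually $x_4=0$. But then $x_2=-q_2/\mu\to\infty$, and the third component of the slack becomes negative.

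Under (D) we can also move the centre, provided that it stays below a feasible point. This will be the key to the topology of the solution set.

PROPOSITION 10. *Let $B=I$ and assume $(N_I)$ and (D). There is a constant $c$, depending only on $M$, with the following property. If $a\in F(q)$ and $0\le b\le a$, then every regularized solution $x$ for $q$ with centre $b$ satisfies*

$$\|x\|\le c(\|q\|+\|b\|).$$

*Proof.* Otherwise there are data $q^k,a^k,b^k,\mu_k$ and regularized solutions $x^k$ to which Lemma 6 applies. Passing to a further subsequence, we may assume that

$$\alpha=\{i\mid x^k_i>b^k_i\}$$

does not depend on $k$. This set contains the support of the limit direction $u$ and is contained in the support of $x^k$. Hence $u\in U_\alpha$, and (D) provides a nonzero $v\in V_\alpha$.

Fix $k$ and omit it from the notation. Since $w_\alpha=0$,

$$0=v^Tw=v^T(Ma+q)+(M^Tv)^T(x-a)+\mu\,v^T(x-b).$$

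The first term on the right is nonnegative. So is the second, because $M^Tv$ is nonpositive and is supported in $\bar\alpha$, where $x\le b\le a$. The third term is positive, because $v$ is supported in $\alpha$. This is a contradiction. ■

## 4. Applications to Complementarity Problems

We first describe Garcia's classes. For $d>0$, the phrase "for all $B$ near $dd^T$" means "for all symmetric positive definite $B$ in some neighbourhood of $dd^T$". If the neighbourhood is small, all these matrices are admissible.

THEOREM 11. *Let $d>0$.*

*(i) $M\in L^*(d)$ if and only if, for all $B$ near $dd^T$, no vector $q$ has a $B$-exceptional family.*

*(ii) $M\in\mathcal D(d)$ if and only if, for all $B$ near $dd^T$, the vectors $q$ having a $B$-exceptional family are exactly the infeasible ones. In particular, every $M\in L(d)$ has this property.*

*Proof.* We prove two assertions about $(N_B)$.

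(A) *If $M\in\mathcal D(d)$, then $(N_B)$ holds for all $B$ near $dd^T$.*

Otherwise there are $B_k\to dd^T$, numbers $\mu_k>0$ and unit vectors $u^k$ with $u^k\perp(M+\mu_kB_k)u^k$. We may assume that the $u^k$ have a common support $\alpha$ and converge to $u$. Since $(u^k)^TB_ku^k\to(d^Tu)^2>0$, the numbers $\mu_k$ converge to a finite limit $\mu$.

If $\mu>0$, then $u/(\mu\,d^Tu)$ is a nonzero element of $S(d)$, which is impossible. If $\mu=0$, then $u\in U_\alpha$, and there is a nonzero $v\in V_\alpha$. For large $k$ the entries of $B_k$ are positive, and we reach the contradiction

$$0=v^T(M+\mu_kB_k)u^k=\mu_k\,v^TB_ku^k>0.$$

(B) *If $(N_B)$ holds for all $B$ near $dd^T$, then $M\in E^*(d)$.*

Suppose that $0\ne z\in S(d)$. Since $d^Tz>0$, the matrix

$$B=dd^T+\varepsilon\left(I-\frac{zz^T}{\|z\|^2}\right)$$

is positive definite for every $\varepsilon>0$, and $Bz=(d^Tz)d$. So $z$ violates $(N_B)$ with $\mu=1/d^Tz$.

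Statement (i) follows from (A), (B) and Proposition 7. Statement (ii) follows from (A), (B) and Theorem 9, since every neighbourhood of $dd^T$ contains an admissible $B$ with $\pi(B)\ne0$. ■

In particular, Garcia's inclusion $L(d)\subseteq Q_0$ follows from the alternative of [11], applied with a suitable inner product. For Eaves' class $\bigcap_{d>0}L(d)$ the standard inner product is enough.

COROLLARY. *If $M\in\mathcal D(d)$ for every $d>0$, then $Mx+q$ has an exceptional family if and only if $q$ is infeasible.*

*Proof.* Let $u\perp(M+\mu I)u$ with $\mu>0$, and let $\alpha$ be the support of $u$. Then $u\in S(d)$ for $d=\mu u+e^{\bar\alpha}>0$, so $u=0$. Thus $(N_I)$ holds, and Theorem 9 applies. ■

REMARK. For a single vector $d$ the change of inner product is needed. Consider

$$M_1=\begin{pmatrix}-4&2\\-3&1\end{pmatrix},\qquad M_2=\begin{pmatrix}-1&3&-1\\-1&-1&3\\3&-1&-1\end{pmatrix}.$$

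Inspection of the three nonempty supports shows that $M_1\in L^*(d)$ for $d=(2,1)^T$. But $M_1(1,1)^T=-2(1,1)^T$, so $q=0$ has an exceptional family.

Every column of $M_2$ has a negative off-diagonal entry, its principal submatrices of order two have no real eigenvalue, and its only real eigenvalue is $1$. By Proposition 7, no $q$ has an exceptional family. However, if $d>0$ and $d_i$ is its least component, then $d_ie^{\{i\}}\in S(d)$. So $M_2$ belongs to none of the classes $L(d)$, $d>0$.

We now turn to $P_0$-matrices, and from here on $B=I$. By Theorem 2, for each $q$, $b$ and $\mu>0$ there is exactly one regularized solution $x_\mu(q,b)$. It is continuous in $b$, and

$$x_\mu(q,b)=b\qquad\text{for every } b\in S(q). \tag{5}$$

The curve $\mu\mapsto x_\mu(q,0)$ is the Tikhonov trajectory.

THEOREM 12. *For $M\in P_0$ the following statements are equivalent:*

*(i) $M\in Q_0$;*

*(ii) $S(q)\ne\emptyset$ for every strictly feasible $q$;*

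*(iii) $M$ satisfies (D);*

*(iv) for every $q$, the mapping $Mx+q$ has an exceptional family if and only if $q$ is infeasible.*

*Proof.* Clearly (i) implies (ii). Theorem 9 shows that (iii) implies (iv), and Theorem 5 shows that (iv) implies (i).

Assume (ii) and suppose that (D) fails. Let $\alpha$ be a minimal violation and $0\ne u\in U_\alpha$. By Lemma 3, the vector

$$q=e^{\bar\alpha}-Me^\alpha-\varepsilon e^\alpha$$

is strictly feasible for small $\varepsilon>0$. Let $x^*\in S(q)$ and $w^*=Mx^*+q$.

The vector $z=x^*-e^\alpha$ satisfies $z_{\bar\alpha}\ge0$, and $(Mz)_i=w^*_i+\varepsilon>0$ for $i\in\alpha$. By Lemma 4, $x_i^*\le1$ for every $i\in\alpha$ with $u_i=0$. Hence, for large $t$, the vector

$$h=e^\alpha+tu-x^*$$

is nonzero and $h_\alpha\ge0$. Moreover,

$$Mh=e^{\bar\alpha}-\varepsilon e^\alpha+tMu-w^*.$$

Let $h_i\ne0$. If $i\in\alpha$, then $h_i>0$ and $(Mh)_i=-\varepsilon-w_i^*<0$. If $i\in\bar\alpha$, then $h_i=-x_i^*<0$, so $w_i^*=0$ and $(Mh)_i\ge1$. In both cases $h_i(Mh)_i<0$, which contradicts Theorem 2(i). ■

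REMARK. Aganagić and Cottle [2] characterized $P_0\cap Q_0$ by means of principal pivoting and showed that Lemke's algorithm processes this class. The equivalence of (i) and (iii) is close to their result, and the final sign argument extends the one used for $Q$-matrices in [1]. Our main point is (iv), together with the estimate of Proposition 10, which now holds throughout $P_0\cap Q_0$.

Outside $Q_0$, an exceptional family may still prove that there is no solution. The relevant condition is

$$\text{for every }\alpha,\quad U_\alpha\cap\operatorname{ran}M_{\alpha\alpha}=\{0\}. \tag{R}$$

THEOREM 13. *For $M\in P_0$ the following statements are equivalent:*

*(i) for every $q$ and every $b\ge0$, there is an exceptional family with centre $b$ if and only if $S(q)=\emptyset$;*

*(ii) $M$ satisfies (R);*

*(iii) if $S(q)\ne\emptyset$ and $C\subset\mathbf R^n_+$ is bounded, then $\{x_\mu(q,b)\mid\mu>0,\ b\in C\}$ is bounded.*

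*These statements hold for every column sufficient matrix.*

*Proof.* By Theorem 5, (iii) implies (i).

Suppose that (R) fails, so that $0\ne u=M_{\alpha\alpha}z\in U_\alpha$ for some $\alpha$ and $z\in\mathbf R^\alpha$. Put $q=e^{\bar\alpha}-Me^\alpha-\varepsilon u$. For small $\varepsilon>0$ we have $e^\alpha+\varepsilon z\in S(q)$, since

$$M(e^\alpha+\varepsilon z)+q=e^{\bar\alpha}+\varepsilon(Mz-u)$$

vanishes on $\alpha$ and is positive on $\bar\alpha$. On the other hand, the points $e^\alpha+(\varepsilon/\mu)u$ form an exceptional family with centre $e^\alpha$ and slacks $e^{\bar\alpha}+(\varepsilon/\mu)Mu$. Thus (i) implies (ii).

Now assume (R) and let $x^*\in S(q)$. Suppose that $b^k$ is bounded and that $x^k=x_{\mu_k}(q,b^k)$ satisfies $\|x^k\|\to\infty$. By Lemma 6 we may assume that $\mu_k\to0$. By (5) and continuity, for large $k$ there is a centre on the segment $[x^*,b^k]$ whose regularized solution has norm $\min\{\|x^k\|,\mu_k^{-1/2}\}$. Replacing $b^k$ by this centre, we obtain

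$$\|x^k\|\to\infty,\qquad \mu_kx^k\to0.$$

By Lemma 6 again, we may assume that the $x^k$ have a common support $\alpha$ and that $x^k/\|x^k\|\to u\in U_\alpha$. Then

$$M_{\alpha\alpha}x^k_\alpha+q_\alpha=-\mu_k(x^k-b^k)_\alpha. \tag{6}$$

The right-hand side tends to zero, so $q_\alpha\in\operatorname{ran}M_{\alpha\alpha}$. Now (6) shows that $(x^k-b^k)_\alpha\in\operatorname{ran}M_{\alpha\alpha}$ for every $k$. Dividing by $\|x^k\|$ and passing to the limit gives $u\in\operatorname{ran}M_{\alpha\alpha}$, contrary to (R). Thus (ii) implies (iii).

Finally, suppose that $0\ne u=M_{\alpha\alpha}z\in U_\alpha$, and put $h=u-\varepsilon z$. Then

$$h_i(M_{\alpha\alpha}h)_i=-\varepsilon u_i(u_i-\varepsilon z_i).$$

For small $\varepsilon>0$ these numbers are nonpositive and not all zero, so $M$ is not column sufficient. ■

REMARK. Neither of (D) and (R) implies the other. Of the three $P_0$-matrices

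$$\begin{pmatrix}0&-1\\0&0\end{pmatrix},\qquad\begin{pmatrix}0&1\\0&1\end{pmatrix},\qquad\begin{pmatrix}0&1\\0&0\end{pmatrix},$$

the first satisfies only (D), the second only (R), and the third neither. For the third matrix, $q=(-1,0)^T$ has both the solution $(0,1)^T$ and the exceptional family $(1/\mu,0)^T$.

It is known that the Tikhonov trajectory of a $P_0$-matrix either converges or tends to infinity [18]. For the two classes above we can say which case occurs.

THEOREM 14. *Let $M\in P_0$, and assume that $M\in Q_0$ or that $M$ satisfies (R).*

*(i) If $S(q)\ne\emptyset$, then $x_\mu(q,0)$ converges to a solution as $\mu\downarrow0$. Otherwise $\|x_\mu(q,0)\|\to\infty$.*

*(ii) Let the entries of $M$ and $q$ be integers of absolute value at most $H$, and put $\mu_0=1/(n!\,(H+1)^n)$. From the solution of $LCP(q,M+\mu_0I)$ one can, in polynomial time, either compute an element of $S(q)$ or conclude that $S(q)=\emptyset$.*

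*Proof.* For each $\alpha$ put $x^\alpha(\mu)=-(M_{\alpha\alpha}+\mu I)^{-1}q_\alpha$. By Cramer's rule, every component of $x^\alpha(\mu)$ and of its slack is either zero or, up to sign, a minor of the matrix $[\,M+\mu I,\ q\,]$ divided by $\det(M_{\alpha\alpha}+\mu I)>0$. These minors are polynomials in $\mu$. Choose $\mu_0>0$ so that none of the nonzero ones has a root in $(0,\mu_0]$.

If $\alpha$ is the support of $x_{\mu_0}(q,0)$, it follows that $x_\mu(q,0)=x^\alpha(\mu)$ on $(0,\mu_0]$. This rational function either converges as $\mu\downarrow0$ or tends to infinity in norm. In the first case its limit is a solution. In the second case it is an exceptional family, and $S(q)=\emptyset$ by Theorem 12 or Theorem 13. This proves (i).

In case (ii), each minor has integer coefficients whose absolute values sum to at most $n!(H+1)^n$. For the stated $\mu_0$, its lowest nonzero term therefore dominates the sum of the others on $(0,\mu_0]$, so this $\mu_0$ may be used above. The polynomials which define $x^\alpha(\mu)$ can be computed in polynomial time by interpolation, and their lowest terms determine the limit. ■

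REMARK. The problems of Theorem 14 thus reduce to a single problem with a $P$-matrix. When the matrix is known to belong to one of these classes, both solvability and unsolvability have certificates which can be checked in polynomial time. For general $P_0$-matrices, solvability is NP-complete [13].

For matrices which are both row and column sufficient, certificates were known from the duality theorem of Fukuda and Terlaky [8]. A column sufficient problem, however, can be feasible and unsolvable. An example is the second matrix of the preceding remark with $q=(-1,1)^T$. In such cases the exceptional family supplies the certificate.

We finally let the centre vary over the feasible set.

THEOREM 15. *Let $M\in P_0$, and assume that $M\in Q_0$ or that $M$ satisfies (R). Then every nonempty solution set $S(q)$ is contractible, and in particular connected.*

*Proof.* The set $S=S(q)$ is a finite union of closed convex polyhedra. It is therefore an absolute neighbourhood retract. Hence there are an open set $O\supseteq S$ and a retraction $r:O\to S$, and it suffices to show that every continuous mapping $\varphi$ from a sphere of dimension $m\ge0$ into $S$ is homotopic in $S$ to a constant [10].

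Let $C$ be the convex hull of the image of $\varphi$. It is a compact subset of the convex set $F(q)$. The points $x_\mu(q,b)$, with $\mu>0$ and $b\in C$, form a bounded set. If $M\in Q_0$, this follows from Theorem 12 and from Proposition 10 with $a=b$. If $M$ satisfies (R), it is Theorem 13(iii).

Consequently, whenever $\mu_k\to0$ and $b^k\in C$, the sequence $x_{\mu_k}(q,b^k)$ has a cluster point, and by (2) every cluster point belongs to $S$. Since $O$ is open, we may fix $\mu>0$ so small that $x_\mu(q,b)\in O$ for all $b\in C$. The mapping

$$\rho:C\to S,\qquad \rho(b)=r(x_\mu(q,b)),$$

is continuous, and $\rho\circ\varphi=\varphi$ by (5). For any $b^0\in C$, the mappings $\rho((1-t)\varphi+tb^0)$, $0\le t\le1$, form the required homotopy. ■

This proves the conjecture of Jones and Gowda. Within $Q_0$ there is also a converse, which follows from the usual index argument for piecewise linear paths [6].

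THEOREM 16. *For $M\in Q_0$ the following statements are equivalent:*

*(i) $M\in P_0$;*

*(ii) every nonempty set $S(q)$ is contractible;*

*(iii) every nonempty set $S(q)$ is connected.*

*Proof.* By Theorem 15 it remains to show that (iii) implies (i). Let $\Phi(z)=z^--Mz^+$, where $z^+$ and $z^-$ are the positive and negative parts of $z$. The fibre $\Phi^{-1}(q)$ is homeomorphic to $S(q)$. On the orthant $O_\alpha=\{z\mid z_\alpha\ge0,\ z_{\bar\alpha}\le0\}$ the mapping $\Phi$ is linear, with determinant $(-1)^n\det M_{\alpha\alpha}$. The empty minor equals $1$.

Suppose that $\det M_{\alpha\alpha}<0$. Consider the finitely many subspaces spanned by the images of the orthants and of their faces. Choose distinct points $p^0\in\Phi(\operatorname{int}O_\emptyset)$ and $p^1\in\Phi(\operatorname{int}O_\alpha)$ which lie in none of the proper subspaces, and such that the line $\ell$ through them misses those of codimension at least two. Put $Z=\Phi^{-1}([p^0,p^1])$.

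Each point of $Z$ lies in the interior of an orthant or in the relative interior of a facet. For every orthant containing this point, the preimage of $\ell$ under the corresponding linear mapping is a line. If the point is on a facet, this line crosses the facet, because $\Phi$ is injective on the facet and its image meets $\ell$ only once. Thus $Z$ is a one-dimensional manifold, whose boundary consists of the fibres over $p^0$ and $p^1$. These fibres are finite, so by (iii) each is a single point.

The set $Z$ has finitely many components, and each is a finite union of polyhedra. Their images are therefore closed. The images are disjoint by (iii), and they cover $[p^0,p^1]$ because this segment consists of feasible vectors and $M\in Q_0$. Hence $Z$ is connected. Since it has two boundary points, it is a compact arc.

The topological degree of $\Phi$ on an open ball containing $Z$ is then the same at $p^0$ and at $p^1$. But these degrees are $(-1)^n$ and $-(-1)^n$, a contradiction. ■

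OPEN PROBLEMS. Two questions remain.

(1) Characterize the $P_0$-matrices for which every exceptional family with centre $0$ certifies unsolvability. Each of (D) and (R) is sufficient, and neither is necessary.

(2) Find classes of nonlinear $P_0$-mappings for which Theorems 12 and 15 remain true.

## Conclusions

For affine mappings on $\mathbf R^n_+$, exceptional families and Garcia's classes with $d>0$ belong to one theory, in which the covering vector plays the role of a degenerate inner product. For matrices in $P_0\cap Q_0$ and for column sufficient matrices, the alternative of [11] is exclusive: a problem has a solution or an exceptional family, and never both. For these matrices the same bounds give the convergence of Tikhonov regularization on all solvable problems and the contractibility of all nonempty solution sets.
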